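# Exact Rates for Multi-Index Targets on the Sphere by Shallow Networks with Analytic Activations and Unit Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study shallow networks $\sum_{j=1}^n a_j\sigma(\theta_j\cdot\eta)$ on $\mathbb S^d$, $d\ge2$, with unit directions and no biases. We assume that the ultraspherical coefficients of $\sigma$ have exact order $m^\alpha\rho^{-m}$, $\rho>1$, at all degrees or on one parity class. Li, Mao and Xu verified this for $\tanh$, the logistic sigmoid and other activations, and obtained the rate $n^{-(r-s)/d}$ in $\mathcal H^s$ for spectrally compatible targets in $\mathcal H^r$, using quasi-uniform directions.

We determine how far this rate can be improved by adapting the directions to a target that depends on only $k$ linear coordinates, $1\le k\le d$. Over such compatible targets in the unit ball of $\mathcal H^r$, the worst-case error in $\mathcal H^s$, $0\le s<r$, has exact order
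$$n^{-\frac{2(r-s)}{d+k}}.$$
The effective dimension is thus the average of the ambient and intrinsic dimensions. An anisotropic product set of directions attains the rate. The lower bound holds for all unit directions and all outer coefficients, with no separation or size condition.

For $k=1$ we also prove an inverse theorem for every individual compatible target: on algebraic scales, $n$ neurons are equivalent to polynomials of degree $n^{2/(d+1)}$. For example, the best $\mathcal L^2$ error of such $\tanh$ networks for the sign of a coordinate has exact order $n^{-1/(d+1)}$.

## 1 Introduction

Given an activation $\sigma$, the shallow networks with $n$ neurons on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ form the set
$$\Sigma_n^\sigma=\Big\{\eta\mapsto\sum_{j=1}^na_j\sigma(\theta_j\cdot\eta):\ \theta_j\in\mathbb S^d,\ a_j\in\mathbb R\Big\}.$$
Prescribing the directions gives a linear space, called a linearized network. Allowing them to depend on the target gives a nonlinear approximation problem.

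For analytic activations, the linearized theory goes back to Mhaskar, Narcowich and Ward [16]. Recently, Li, Mao and Xu [11] proved two-sided estimates $|\widehat\sigma(m)|\simeq m^\alpha\rho^{-m}$ for the nonzero ultraspherical coefficients of several standard activations. They deduced that quasi-uniform directions give
$$\|f-f_n\|_{\mathcal H^s}\lesssim n^{-\frac{r-s}d}\|f\|_{\mathcal H^r}\tag{1.1}$$
for all targets whose spectrum is contained in that of $\sigma$.

One reason to train the directions is to exploit low-dimensional structure [2, 3]. The standard model is a *$k$-index* target, which depends only on the projection of $\eta$ onto a $k$-dimensional subspace. If the subspace is unknown, no fixed linear space improves (1.1), even for $k=1$ (Remark 1). If weights of arbitrary length and biases are allowed, every polynomial of degree $L$ in $k$ variables is a limit of networks with $O(L^k)$ neurons [15], so $d$ can be replaced by $k$. That construction shrinks the weights to zero and is unavailable in $\Sigma_n^\sigma$.

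Our first contribution shows that $\Sigma_n^\sigma$ lies exactly halfway between these two situations. Under the coefficient hypothesis above, with a full or parity-restricted spectrum, the optimal rate for compatible $k$-index targets is (1.1) with $d$ replaced by
$$\frac{d+k}2 .$$
To reproduce frequency $L$, the directions need resolution $1/L$ in the $k$ relevant variables. In the other $d-k$ variables, resolution $1/\sqrt L$ is enough (Theorem 1). No arrangement of unit directions achieves a better order (Theorem 2).

Our second contribution concerns zonal targets, that is, $k=1$. Here the lower bound applies to each target separately. For compatible zonal functions, algebraic rates of best $n$-neuron approximation characterize smoothness (Theorem 3).

The main difficulty is that neurons may coalesce and their coefficients may be arbitrarily large. The Bernstein inequalities, inverse theorems and saturation bounds of [12, 14, 17] use separation of the directions or bounds on the coefficients. Attali's lower bound for analytic networks [1] also restricts the coefficients, and becomes void when they grow fast enough. Counting arguments, as in [7, 13], allow arbitrary parameters, but they only assert that some member of a class is hard. They are also governed by the dimension of the class, which here is of order $L^k$ rather than $L^{(d+k)/2}$.

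We instead attach to each network a Hankel form of rank at most $2n$ on a Hardy space of the complexified sphere. The use of Hankel rank is borrowed from rational approximation [18] and from catalecticant bounds for sums of powers [8]. The choice of a hard target by randomization is in the spirit of [20]. For zonal targets we add a trace identity, which extends the one-variable formula expressing the derivative of a Blaschke product as a sum of Poisson kernels.

Several other works are related. Ivanov and Petrushev [9] study nonlinear approximation by Newtonian kernels whose poles may approach the sphere, whereas our activation has a fixed radius of analyticity. The preprint [22] shows that centers on a line segment violate isotropic Bernstein inequalities for Euclidean Gaussian and rational kernels. Chen, Ye and Zhang [5] obtain one-dimensional rates for zonal targets with multilayer networks and a specially designed activation. To our knowledge, the exponent $(d+k)/2$ has not appeared in this literature.

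Section 2 fixes the notation and collects the tools. Section 3 states the results, and Section 4 proves them in the same order. Section 5 lists some open questions.

## 2 Preliminaries

Throughout, $d\ge2$ and $\lambda=(d-1)/2$. All rotation-invariant measures have total mass one, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathcal L^2(\mathbb S^d)$. The constants $c,C>0$, and those implicit in $\lesssim,\gtrsim,\simeq$, may depend on $d$, $\sigma$ and the smoothness indices. They never depend on the width, the degree or the network.

### 2.1 Spherical harmonics and ultraspherical polynomials

We follow the notation of [11]; see [6] for background. The space $\mathbb Y_m$ of spherical harmonics of degree $m$ has dimension $N(m)\simeq(m+1)^{2\lambda}$, orthogonal projection $\Pi_m$ and reproducing kernel $p_m(\eta\cdot\theta)$. We write $\Pi_{\ge L}=\sum_{m\ge L}\Pi_m$, and similarly for other ranges of degrees. The Sobolev norms are
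$$\|f\|_{\mathcal H^r}^2=\sum_{m\ge0}(m+1)^{2r}\|\Pi_mf\|^2 .$$
For $u\in\mathbb S^d$ and $P_m=p_m/\sqrt{N(m)}$, the function $P_m(u\cdot\circ)$ has norm one.

Since $p_m=\frac{m+\lambda}{\lambda}C_m^{(\lambda)}$, the cosine expansion of Gegenbauer polynomials [21, §4.9] reads
$$p_m(\cos\zeta)=\sum_{j=0}^mb_{m,j}e^{-i(m-2j)\zeta},\qquad b_{m,j}=\frac{m+\lambda}\lambda\frac{(\lambda)_j(\lambda)_{m-j}}{j!\,(m-j)!}>0.\tag{2.1}$$
Using $(\lambda)_j/j!\simeq(j+1)^{\lambda-1}$ and $m+1\le(j+1)(m-j+1)$, we get
$$b_{m,0}\simeq(m+1)^\lambda,\qquad b_{m,j}\lesssim(m+1)^\lambda(j+1)^{2\lambda}.\tag{2.2}$$
Let $\mathbb D_y=\{\cos\zeta:|\operatorname{Im}\zeta|\le y\}$ be the closed ellipse with semi-axes $\cosh y$ and $\sinh y$. By (2.1) and (2.2),
$$\max_{\mathbb D_y}|p_m|=p_m(\cosh y)\simeq(m+1)^\lambda e^{my},\tag{2.3}$$
uniformly for $y$ bounded away from zero.

### 2.2 Activations and targets

Write $\sigma=\sum_m\widehat\sigma(m)p_m$ and $E_\sigma=\{m:\widehat\sigma(m)\ne0\}$. The following hypothesis is in force throughout.

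**Assumption 1.** There are $\rho>1$ and $\alpha\in\mathbb R$ such that
$$|\widehat\sigma(m)|\simeq(m+1)^\alpha\rho^{-m},\qquad m\in E_\sigma .$$
Moreover, $E_\sigma$ is the union of a finite set and a set $E_*\in\{\mathbb N_0,\ 2\mathbb N_0,\ 2\mathbb N_0+1\}$.

By [11, Theorem 2], this holds for $\tanh$, the logistic sigmoid, $\arctan$, $1/(1+t^2)$, $t/(1+t^2)$ and $(1+t)/(1+t^2)$.

A target $f$ is *compatible* if $\Pi_mf=0$ for all $m\notin E_\sigma$. For $\tanh$, this means that $f$ is odd. Let $\mathcal I_k^r$ be the set of compatible $k$-index functions with $\|f\|_{\mathcal H^r}\le1$, the underlying subspace being arbitrary. Put
$$\mathcal E_n(f)_s=\inf_{g\in\Sigma_n^\sigma}\|f-g\|_{\mathcal H^s}.$$

To a network $g=\sum_j a_j\sigma(\theta_j\cdot\circ)$ we associate the measure $\mu=\sum_j a_j\delta_{\theta_j}$, and we set $\Pi_m\mu=\sum_j a_jp_m(\theta_j\cdot\circ)$. Then $\langle\Pi_m\mu,h\rangle=\int h\,d\mu$ for $h\in\mathbb Y_m$, and
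$$\Pi_mg=\widehat\sigma(m)\Pi_m\mu,\qquad\|\Pi_m\mu\|^2=\sum_{j,l}a_ja_lp_m(\theta_j\cdot\theta_l)\le N(m)\Big(\sum_j|a_j|\Big)^2.\tag{2.4}$$

### 2.3 Positive quadrature

We use Tchakaloff's theorem [19]. For a compactly supported probability measure, there is a positive quadrature rule with nodes in its support that is exact on polynomials of a given degree. The number of nodes is at most the dimension of this polynomial space on the support.

**Lemma 1.** For integers $D\ge0$ and $M\ge1$, there is a probability measure $\nu$ on $\mathbb S^D$ with $O(M^D)$ atoms, invariant under $\xi\mapsto-\xi$, such that
$$\Big|\int\Phi\,d\nu-\int\Phi\,d\xi\Big|\lesssim M^{-2q}\|\Delta_\xi^q\Phi\|_{\mathcal L^2(\mathbb S^D)}$$
for every polynomial $\Phi$ and every integer $q>D/4$. For $D=0$ the left side is zero.

*Proof.* For $D=0$ take the uniform measure. For $D=1$ take $2M$ equally spaced points and apply Cauchy–Schwarz to the aliased Fourier coefficients.

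For $D\ge2$, symmetrize a Tchakaloff rule of degree $M$. By the theorem of Brauchart and Hesse [4], positive rules of degree $M$ have worst-case error $O(M^{-a})$ on the unit ball of $\mathcal H^a(\mathbb S^D)$ whenever $a>D/2$. Apply this with $a=2q$ to $\Phi$ minus its mean. ∎

### 2.4 Hardy spaces on the complexified sphere

Polynomials on $\mathbb S^d$ extend uniquely to the quadric $\{z\in\mathbb C^{d+1}:z\cdot z=1\}$, where the dot product is bilinear. For $\tau>0$, the quadric contains
$$\Gamma_\tau=\{x\cosh\tau+iy\sinh\tau:\ x,y\in\mathbb R^{d+1}\text{ orthonormal}\}.$$
For $z\in\Gamma_\tau$ and $u\in\mathbb S^d$ we have $z\cdot\bar z=\cosh2\tau$ and $u\cdot z\in\mathbb D_\tau$. Let $\langle\cdot,\cdot\rangle_\tau$ be the inner product of $\mathcal L^2(\Gamma_\tau)$, and let $H^2_\tau$ be the closure of the polynomials in that space.

The complexified spaces $\mathbb Y_m$ are irreducible and pairwise inequivalent under $O(d+1)$. For a real orthonormal basis of $\mathbb Y_m$, the addition formula gives $\sum_\ell|Y_{m,\ell}(z)|^2=p_m(z\cdot\bar z)$. Schur's lemma and (2.3) therefore give the classical Gutzmer-type formula (cf. [10])
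$$\langle h,h'\rangle_\tau=\sum_m\gamma_m(\tau)\langle\Pi_mh,\Pi_mh'\rangle,\qquad\gamma_m(\tau)=\frac{p_m(\cosh2\tau)}{N(m)}\simeq(m+1)^{-\lambda}e^{2m\tau}.\tag{2.5}$$
The equivalence is uniform for $\tau$ bounded away from zero. The numbers $\gamma_m(\tau)$ are nondecreasing in $\tau$, and hence so are the norms $\|\cdot\|_\tau$.

Evaluation at a point $z$ of $\mathbb S^d$, or of $\Gamma_{\tau'}$ with $\tau'<\tau$, is a bounded functional on $H_\tau^2$. Its squared norm is $\sum_m\gamma_m(\tau)^{-1}p_m(z\cdot\bar z)$. The reproducing kernel at $\theta\in\mathbb S^d$ is $\sum_m\gamma_m(\tau)^{-1}p_m(\theta\cdot\circ)$. Multiplication by a polynomial is bounded on $H^2_\tau$ and, by density, acts pointwise at all these points.

## 3 Main Results

### 3.1 Multi-index targets

The first theorem shows that directions adapted to the subspace improve (1.1) whenever $k<d$.

**Theorem 1.** Let $\sigma$ satisfy Assumption 1, and let $U\subset\mathbb R^{d+1}$ be a subspace of dimension $k$, $1\le k\le d$. For each $n$ there are directions $\theta_1,\dots,\theta_n\in\mathbb S^d$, depending only on $n$ and $U$, with the following property.

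If $0\le s\le r$ and $f\in\mathcal H^r$ is compatible and depends only on the projection onto $U$, then there are coefficients, linear in $f$, such that
$$\Big\|f-\sum_{j=1}^na_j\sigma(\theta_j\cdot\circ)\Big\|_{\mathcal H^s}\lesssim n^{-\frac{2(r-s)}{d+k}}\|f\|_{\mathcal H^r},\qquad\sum_{j=1}^n|a_j|\lesssim\rho^{Cn^{2/(d+k)}}\|f\|.$$

The second theorem shows that choosing the directions separately for each target gives no further gain in order.

**Theorem 2.** Let $\sigma$ satisfy Assumption 1, let $1\le k\le d$, and let $0\le s<r$. Then
$$\sup_{f\in\mathcal I_k^r}\mathcal E_n(f)_s\simeq n^{-\frac{2(r-s)}{d+k}},\qquad n\ge1.$$
Moreover, there is a single compatible $k$-index function $f$ with $\|\Pi_{\ge L}f\|\lesssim L^{-r}$ for which $\mathcal E_n(f)_s\simeq n^{-2(r-s)/(d+k)}$ for all $n\ge1$.

In particular, the case $k=d$ shows that (1.1) remains optimal on the full compatible Sobolev ball when the directions are free.

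**Remark 1.** Adapting to the subspace is essential. Every $n$-dimensional space $V\subset\mathcal H^s$ has worst-case error $\gtrsim n^{-(r-s)/d}$ on $\mathcal I_1^r\subset\mathcal I_k^r$. This follows from an averaging argument in the spirit of [3], which we give for $s=0$; the reduction at the start of Section 4 covers general $s$.

Let $\psi_u=\sum_{m\in E_*\cap[L,2L)}p_m(u\cdot\circ)$, so that $\|\psi_u\|^2\simeq L^d$. If $v_1,\dots,v_n$ is an orthonormal basis of $V$, then $\int\sum_i\langle\psi_u,v_i\rangle^2du\le n$. Taking $L^d\simeq n$ with a large constant, we find $u$ with $\operatorname{dist}(\psi_u,V)\ge\|\psi_u\|/2$. Normalizing $\psi_u$ in $\mathcal H^r$ proves the claim.

### 3.2 Individual zonal targets

Write $\varepsilon_L(f)_s=\|\Pi_{\ge L}f\|_{\mathcal H^s}$ for the error of best approximation by polynomials of degree less than $L$.

**Theorem 3.** Let $\sigma$ satisfy Assumption 1, let $s\ge0$ and $\beta>0$, and let $f\in\mathcal H^s$ be compatible and zonal. With constants depending on $f$, the following hold.

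1. $\mathcal E_n(f)_s=O(n^{-\frac{2\beta}{d+1}})$ if and only if $\varepsilon_L(f)_s=O(L^{-\beta})$.
2. $\sum_{n\ge1}n^{\frac{4\beta}{d+1}-1}\mathcal E_n(f)_s^2<\infty$ if and only if $f\in\mathcal H^{s+\beta}$.
3. If $\varepsilon_L(f)_s\simeq L^{-\beta}$ for $L\ge1$, then $\mathcal E_n(f)_s\simeq n^{-\frac{2\beta}{d+1}}$ for $n\ge1$.

This gives exact rates for explicit functions.

**Corollary 1.** Let $\sigma$ be $\tanh$, the logistic sigmoid or $\arctan$, and let $f(\eta)=\operatorname{sign}(\eta_1)$. Then $\mathcal E_n(f)_0\simeq n^{-1/(d+1)}$.

*Proof.* The function $f$ is odd, hence compatible. For odd $m$,
$$\Big|\int_0^1C_m^{(\lambda)}(t)(1-t^2)^{\lambda-\frac12}dt\Big|=\frac{2\lambda}{m(m+2\lambda)}\big|C_{m-1}^{(\lambda+1)}(0)\big|\simeq m^{\lambda-2},$$
while the weighted norm of $C_m^{(\lambda)}$ is of order $m^{\lambda-1}$. Thus $\|\Pi_mf\|\simeq1/m$ for odd $m$, and $\varepsilon_L(f)_0\simeq L^{-1/2}$. Apply Theorem 3(3). ∎

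For comparison, (1.1) gives this target only the exponents below $1/(2d)$.

## 4 Proofs of the main results

It suffices to treat $s=0$. Indeed, the operator $\sum_m(m+1)^s\Pi_m$ is an isometry from $\mathcal H^s$ onto $\mathcal L^2$ and commutes with $O(d+1)$. It maps each network to the network with the same parameters and with activation coefficients $(m+1)^s\widehat\sigma(m)$. These satisfy Assumption 1 with $\alpha+s$ in place of $\alpha$. From now on we omit the subscript $s$.

### 4.1 Proof of the upper bound

Take $U=\mathbb R^k\times\{0\}$ and $D=d-k$, and write
$$\eta=\big(t,\sqrt{1-|t|^2}\,\xi\big),\qquad t\in\mathbb R^k,\ |t|\le1,\quad\xi\in\mathbb S^D.$$
Then $d\eta=dw(t)\,d\xi$, where $w$ is the probability measure with density proportional to $(1-|t|^2)^{(D-1)/2}$.

The functions of $t$ alone are the functions invariant under $O(U^\perp)$, so each $\Pi_j$ preserves them. Let $V_j$ be the space of such functions in $\mathbb Y_j$. Then $V_0\oplus\dots\oplus V_j$ is the space of polynomials in $t$ of degree at most $j$.

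For $D\ge1$, the spherical Laplacian in these coordinates is
$$\Delta=\mathcal D+(1-|t|^2)^{-1}\Delta_\xi,\qquad\mathcal D=\Delta_t-(t\cdot\nabla_t)^2-(d-1)\,t\cdot\nabla_t .$$
On $V_j$, the operator $\mathcal D$ is multiplication by $-\ell_j$, where $\ell_j=j(j+d-1)$. In particular, it is symmetric on polynomials in $\mathcal L^2(w)$.

For $h\in\mathbb Y_m$ and a polynomial $v(t)$, put
$$H(t,\xi)=\frac12\sum_\pm h\big(t,\pm\sqrt{1-|t|^2}\,\xi\big),\qquad\Phi_v(\xi)=\int v(t)H(t,\xi)\,dw(t).$$
Odd powers of the square root cancel. Hence $H$ is a polynomial in $(t,\xi)$ of degree at most $m$ in $t$. It represents an element of $\mathbb Y_m$ of norm at most $\|h\|$.

The next lemma is the source of the scale $1/\sqrt L$. Each application of $\Delta_\xi$ costs one power of the degree, rather than two.

**Lemma 2.** Let $D\ge1$, $v\in V_j$ and $q\in\mathbb N$. If $j>m$, then $\Phi_v=0$. If $j\le m$, then
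$$\|\Delta_\xi^q\Phi_v\|_{\mathcal L^2(\mathbb S^D)}\lesssim(j+1)^q(m-j+1)^{2q}\|v\|\,\|h\|.$$

*Proof.* The first claim holds because $V_j$ is orthogonal to polynomials of lower degree.

The equation $\Delta H=-\ell_mH$ reads $-\Delta_\xi H=(1-|t|^2)(\mathcal D+\ell_m)H$. By the symmetry of $\mathcal D$, for every polynomial $v$,
$$-\Delta_\xi\Phi_v=\Phi_{\mathcal Av},\qquad\mathcal Av=(\mathcal D+\ell_m)\big[(1-|t|^2)v\big].$$
Multiplication by $1-|t|^2$ is a self-adjoint contraction that raises degrees by at most two. It therefore maps $V_i$ into $\bigoplus_{|i'-i|\le2}V_{i'}$. For $v\in V_j$, the first $q$ applications of $\mathcal A$ thus stay in $\bigoplus_{|i-j|\le2q}V_i$. On this space, the norm of $\mathcal D+\ell_m$ is at most
$$\max_{|i-j|\le2q}|m-i|(m+i+d-1)\lesssim(m-j+1)(m+1)\le(j+1)(m-j+1)^2.$$
Finally, $\|\Phi_{\mathcal A^qv}\|_{\mathcal L^2(\mathbb S^D)}\le\|\mathcal A^qv\|\,\|h\|$ by Cauchy–Schwarz. ∎

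*Proof of Theorem 1.* Let $M\in\mathbb N$ and $L=M^2$. Choose a positive quadrature rule $(t_a,w_a)$ for $w$, exact to degree $4L$, with $O(L^k)$ nodes. Let $\nu=\sum_b\nu_b\delta_{\xi_b}$ be the measure of Lemma 1. The directions are
$$\theta_{ab}=\big(t_a,\sqrt{1-|t_a|^2}\,\xi_b\big).$$
Their number is at most $C_0L^kM^{d-k}=C_0L^{(d+k)/2}$.

For $j\in E_\sigma$ with $j\le L$, let $v_j=\Pi_jf/\widehat\sigma(j)\in V_j$. Set $v_j=0$ for all other $j$, and $v=\sum_jv_j$. Let $f_n$ be the network associated with
$$\mu=\sum_{a,b}w_a\nu_b\,v(t_a)\,\delta_{\theta_{ab}}.$$
We claim that, for every compatible $f\in\mathcal L^2$ depending only on $t$ and every $r\ge0$,
$$\|f-f_n\|\lesssim\|\Pi_{>L}f\|+L^{-r}\|\Pi_{\le L}f\|_{\mathcal H^r}.\tag{4.1}$$

First let $m\le3L$ and $h\in\mathbb Y_m$. The symmetry of $\nu$ and the exactness of the rule in $t$ give
$$\int h\,d\mu=\int\Phi_v\,d\nu,\qquad\langle v,h\rangle=\int\Phi_v\,d\xi.$$
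These are equal if $D=0$. Otherwise, fix an integer $q\ge r$ with $q>D/4$. Lemmas 1 and 2 yield
$$\|\Pi_m\mu-\Pi_mv\|\lesssim\sum_{j\le\min(m,L)}\Big(\frac{j+1}L\Big)^q(m-j+1)^{2q}\|v_j\|.$$
Since $(j+1)/L\le2$, we may replace the exponent $q$ of this quotient by $r$. For $j\in E_\sigma$ and $m\ge j$, Assumption 1 gives
$$|\widehat\sigma(m)/\widehat\sigma(j)|\lesssim(m-j+1)^{|\alpha|}\rho^{-(m-j)}.$$
Also, $\widehat\sigma(m)\Pi_mv=\Pi_m\Pi_{\le L}f$ by compatibility. Therefore
$$\|\Pi_m(f_n-\Pi_{\le L}f)\|\lesssim L^{-r}\sum_{j\le\min(m,L)}(m-j+1)^{2q+|\alpha|}\rho^{-(m-j)}\,(j+1)^r\|\Pi_jf\|.$$
The right side is a convolution with a summable sequence. By Young's inequality, the degrees $m\le3L$ contribute at most $CL^{-r}\|\Pi_{\le L}f\|_{\mathcal H^r}$.

For the remaining degrees, Cauchy–Schwarz and exactness give
$$\sum_{a,b}w_a\nu_b|v(t_a)|\le\|v\|\lesssim L^{|\alpha|}\rho^L\|\Pi_{\le L}f\|.\tag{4.2}$$
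Together with (2.4), this implies $\|\Pi_{>3L}f_n\|\lesssim\rho^{-L}\|\Pi_{\le L}f\|$. This proves (4.1).

Given $n\ge C_0$, take the largest $M$ with $C_0M^{d+k}\le n$, and add neurons with zero coefficients if necessary. Then $L\simeq n^{2/(d+k)}$, and (4.1) and (4.2) give the theorem. For $n<C_0$, take $f_n=0$. The reduction to $s=0$ leaves $v$ unchanged, so the coefficient bound holds for every $s$. ∎

### 4.2 A rank inequality for arbitrary networks

Fix $L_0\ge8$ such that $E_\sigma$ and $E_*$ agree on $[L_0,\infty)$. Let $L\ge L_0$ and put
$$\tau_0=\log\rho,\qquad\tau_1=\tau_0+\frac1L,\qquad\gamma_m=\gamma_m(\tau_1).$$
We use the reproducing kernel of $H^2_{\tau_1}$ and a band-limited part of it:
$$S=\sum_{l\ge0}\gamma_l^{-1}p_l,\qquad \widetilde S=\sum_{L/2\le l'\le L}\gamma_{l'}^{-1}p_{l'}.$$
Their pointwise product has an expansion $S\widetilde S=\sum_mF_mp_m$. The next lemma shows that $F_m$ is comparable to a multiple of $\widehat\sigma(m)^2$ at the degrees $m\in E_\sigma\cap[L,2L)$.

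**Lemma 3.** For all $m$,
$$0\le F_m\lesssim\chi_mL^d(m+1)^\lambda e^{-2m\tau_1},$$
where $\chi_m=1$ for $m\ge L/4$ and $\chi_m=e^{-cL}$ for $m<L/4$. For $L\le m<2L$, we have $F_m\simeq L^{d+\lambda}\rho^{-2m}$.

*Proof.* Write $p_lp_{l'}=\sum_{m\le l+l'}c(l,l',m)p_m$. The coefficients are nonnegative, because a product of positive definite kernels is positive definite. We have
$$F_m=\sum_{l,l'}\gamma_l^{-1}\gamma_{l'}^{-1}c(l,l',m).$$

Evaluating the product formula at $\cosh\tau_1$ and using (2.3), we obtain, for $L/2\le l'\le L$,
$$c(l,l',m)\le\frac{p_l(\cosh\tau_1)\,p_{l'}(\cosh\tau_1)}{p_m(\cosh\tau_1)}\lesssim\frac{(l+1)^\lambda L^\lambda}{(m+1)^\lambda}\,e^{(l+l'-m)\tau_1}.$$
Put $j=l+l'-m$. Then $j\ge\max(0,L/2-m)$ and $l+1\le(m+1)(j+1)$. By (2.5), summing over $l'$ and $j$ gives
$$F_m\lesssim L^{2\lambda+1}(m+1)^\lambda e^{-2m\tau_1}\sum_{j\ge\max(0,L/2-m)}(j+1)^{2\lambda}e^{-j\tau_1}.$$
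Since $2\lambda+1=d$, this is the upper bound.

For $L\le m<2L$, keep only the terms with $L/2\le l'\le3L/4$ and $l=m-l'$. There are at least $L/8$ of them. Comparing leading terms in (2.1) gives $c(l,l',m)=b_{l,0}b_{l',0}/b_{m,0}\simeq L^\lambda$. Hence $F_m\gtrsim L^{3\lambda+1}e^{-2m\tau_1}\simeq L^{d+\lambda}\rho^{-2m}$. ∎

Now let $g\in\Sigma_n^\sigma$ be arbitrary. If $E_*$ is a parity class, replace the associated measure by its even or odd part, according to that class. In all cases we obtain a measure $\mu=\sum_{j=1}^{n'}a_j\delta_{\theta_j}$ with $n'\le2n$ distinct atoms such that
$$\Pi_mg=\widehat\sigma(m)\Pi_m\mu\quad(m\in E_*),\qquad\Pi_m\mu=0\quad(m\notin E_*).\tag{4.3}$$
The kernels $S(\theta_j\cdot\circ)$ are linearly independent, because polynomials separate points. Let $\varphi_1,\dots,\varphi_{n'}$ be an orthonormal basis of their span $K\subset H^2_{\tau_1}$. Define
$$B(z)=\sum_{i=1}^{n'}|\varphi_i(z)|^2,\qquad\mathcal N_L(g)=\|\Pi_{\ge L/4}g\|+e^{-c_0L}\|g\|,$$
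where $c_0>0$ is a sufficiently small constant depending on $d$ and $\sigma$.

**Proposition 1.** There are real numbers $\kappa_m$, $m\in E_*\cap[L,2L)$, independent of $g$, with $|\kappa_m|\simeq L^{\lambda/2}\rho^{-m}$ and the following property. If $f$ is a real polynomial with spectrum in $E_*\cap[L,2L)$ and $h=\sum_m\kappa_m\Pi_mf$, then
$$|\langle g,f\rangle|^2\lesssim L^{-d}\,\mathcal N_L(g)^2\int_{\Gamma_{\tau_0}}|h|^2B.$$

*Proof.* The reproducing property gives $S(\theta_j\cdot\circ)=\sum_i\overline{\varphi_i(\theta_j)}\,\varphi_i$. Define the polynomials $\psi_i=\sum_ja_j\overline{\varphi_i(\theta_j)}\,\widetilde S(\theta_j\cdot\circ)$. Then
$$G:=\sum_{i=1}^{n'}\varphi_i\psi_i=\sum_ja_j(S\widetilde S)(\theta_j\cdot\circ)=\sum_mF_m\Pi_m\mu.$$
Since $\langle\widetilde S(\theta_j\cdot\circ),\widetilde S(\theta_l\cdot\circ)\rangle_{\tau_1}=\widetilde S(\theta_j\cdot\theta_l)$, formula (2.4) gives
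$$\sum_i\|\psi_i\|_{\tau_1}^2=\sum_{j,l}a_ja_l(S\widetilde S)(\theta_j\cdot\theta_l)=\sum_mF_m\|\Pi_m\mu\|^2.$$
By (4.3), $\|\Pi_m\mu\|\lesssim(m+1)^{-\alpha}\rho^m\|\Pi_mg\|$ for every $m$. Lemma 3 therefore yields
$$\sum_i\|\psi_i\|_{\tau_1}^2\lesssim L^d\sum_m\chi_m(m+1)^{\lambda-2\alpha}e^{-2m/L}\|\Pi_mg\|^2\lesssim L^{d+\lambda-2\alpha}\mathcal N_L(g)^2.\tag{4.4}$$
For $m\ge L/4$ we used the boundedness of $((m+1)/L)^{\lambda-2\alpha}e^{-2m/L}$. For $m<L/4$, the powers of $L$ are absorbed by the choice of $c_0$.

Set
$$\kappa_m=\frac{L^{d+\lambda/2-\alpha}\,\widehat\sigma(m)}{F_m\,\gamma_m(\tau_0)}.$$
These numbers have the stated size, because $F_m\gamma_m(\tau_0)\simeq L^d$. By (2.5) and (4.3),
$$\langle G,h\rangle_{\tau_0}=L^{d+\lambda/2-\alpha}\langle g,f\rangle.$$
On the other hand, Cauchy–Schwarz gives
$$|\langle G,h\rangle_{\tau_0}|^2\le\Big(\sum_i\|\psi_i\|_{\tau_0}^2\Big)\int_{\Gamma_{\tau_0}}|h|^2B.$$
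Use $\|\psi_i\|_{\tau_0}\le\|\psi_i\|_{\tau_1}$ and (4.4) to conclude. ∎

The outer coefficients no longer appear in this estimate. The directions enter only through $B$, for which we have two bounds that hold for every configuration.

**Lemma 4.** We have $\int_{\Gamma_{\tau_0}}B^2\lesssim nL^d$. Moreover, for every polynomial $Q$,
$$\int_{\Gamma_{\tau_1}}B\operatorname{Re}Q=\sum_{j=1}^{n'}\operatorname{Re}Q(\theta_j).\tag{4.5}$$

*Proof.* First, $\int_{\Gamma_{\tau_0}}B\le\sum_i\|\varphi_i\|_{\tau_1}^2\le2n$. For $z\in\Gamma_{\tau_0}$, Bessel's inequality and (2.5) give
$$B(z)\le\sum_mN(m)\frac{\gamma_m(\tau_0)}{\gamma_m(\tau_1)}\lesssim\sum_m(m+1)^{d-1}e^{-2m/L}\lesssim L^d.$$
This proves the first claim.

Let $M_Q$ be multiplication by $Q$ on $H^2_{\tau_1}$. Each kernel $S(\theta_j\cdot\circ)$ is an eigenvector of $M_Q^*$ with eigenvalue $\overline{Q(\theta_j)}$. Thus $K$ is invariant under $M_Q^*$. Computing the trace of $M_Q^*|_K$ in the two bases gives
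$$\sum_j\overline{Q(\theta_j)}=\sum_i\langle\varphi_i,Q\varphi_i\rangle_{\tau_1}=\int_{\Gamma_{\tau_1}}B\,\overline Q.$$
Take real parts. ∎

### 4.3 Proof of the lower bound

We need a $k$-index harmonic whose complexification is as spread out on $\Gamma_{\tau_0}$ as the symmetry permits.

**Lemma 5.** For $1\le k\le d$ and $m\ge1$, there is a real $Y_m\in V_m$ with $\|Y_m\|=1$ and
$$\int_{\Gamma_{\tau_0}}|Y_m|^4\lesssim m^{\frac{d-k}2-2\lambda}\rho^{4m}.$$

*Proof.* Let $W$ be a centered Gaussian element of the real space $V_m$ with $\mathbb E\|W\|^2=1$, and put $R(z)=\mathbb E|W(z)|^2$. Gaussian moment identities and Minkowski's inequality give $\mathbb E\|W\|^4\le3$ and $\mathbb E|W(z)|^4\le3R(z)^2$.

By the Paley–Zygmund inequality, $\|W\|^2\ge1/2$ with probability at least $1/12$. By Markov's inequality, $\int_{\Gamma_{\tau_0}}|W|^4>39\int_{\Gamma_{\tau_0}}R^2$ with probability at most $1/13$. It therefore suffices to choose the covariance so that
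$$\int_{\Gamma_{\tau_0}}R^2\lesssim m^{\frac{d-k}2-2\lambda}\rho^{4m}.\tag{4.6}$$

**Case 1: $k=d$.** Take $W$ isotropic. Since $\dim V_m=\binom{m+d-1}{d-1}\gtrsim N(m)$, on $\Gamma_{\tau_0}$ we have
$$R\le\frac{p_m(\cosh2\tau_0)}{\dim V_m}\lesssim m^{-\lambda}\rho^{2m}.$$
This proves (4.6).

**Case 2: $k<d$.** Give $W$ the same second moments as $P_m(u\cdot\circ)$, where $u$ is uniform on the unit sphere $\mathbb S^{k-1}$ of $U$. Then
$$R(z)=\int_{\mathbb S^{k-1}}|P_m(u\cdot z)|^2du.$$

Write $z=x\cosh\tau_0+iy\sinh\tau_0$. Let $X=\operatorname{span}(x,y)$ and $\delta(u)=\operatorname{dist}(u,X)$. Then $u\cdot z\in\sqrt{1-\delta(u)^2}\;\mathbb D_{\tau_0}$. Put $c_1=\frac12\tanh\tau_0$ and $\tau'=\tau_0-c_1\delta(u)^2\ge\tau_0/2$. By the mean value theorem, each semi-axis of $\mathbb D_{\tau'}$ is at least $1-\delta(u)^2/2$ times the corresponding semi-axis of $\mathbb D_{\tau_0}$. Hence $u\cdot z\in\mathbb D_{\tau'}$, and (2.3) gives
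$$|P_m(u\cdot z)|\lesssim\rho^me^{-c_1m\delta(u)^2}.$$
Consequently,
$$\int_{\Gamma_{\tau_0}}R^2\lesssim\rho^{4m}\iint J(u,u')\,du\,du',\qquad J(u,u')=\mathbb E_X\,e^{-2c_1m(\delta(u)^2+\delta(u')^2)},$$
where $X$ is a uniformly random plane. We claim that
$$J(u,u')\lesssim m^{-\lambda}(1+m\vartheta^2)^{-\lambda},\qquad\vartheta=\min(|u-u'|,|u+u'|).\tag{4.7}$$

After changing the sign of $u'$ if necessary, we can write $u,u'=au_1\pm\frac\vartheta2u_2$, with $u_1,u_2$ orthonormal and $a^2\ge1/2$. Since $\delta^2$ is a quadratic form,
$$\delta(u)^2+\delta(u')^2\ge\delta(u_1)^2+\tfrac12\vartheta^2\delta(u_2)^2.$$
By invariance, we may fix $X$ and take $(u_1,u_2)$ to be a uniformly random orthonormal pair.

We use the following elementary fact. If $\xi$ is a uniform unit vector in $\mathbb R^d$ or $\mathbb R^{d+1}$, and $P$ is an orthogonal projection of rank $d-1$, then
$$\mathbb E\,e^{-A|P\xi|^2}\lesssim(1+A)^{-\lambda},\qquad A\ge0.\tag{4.8}$$
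Indeed, $|P\xi|^2$ has a beta distribution with first parameter $\lambda$.

The restriction of the form $\delta^2$ to $u_1^\perp$ has the eigenvalue $1$ on $X^\perp\cap u_1^\perp$, of dimension at least $d-2$. It has the eigenvalue $0$ on $X\cap u_1^\perp$, of dimension at least one. Its trace is $d-1-\delta(u_1)^2$, so its remaining eigenvalue is $1-\delta(u_1)^2$.

If $\delta(u_1)^2\le1/2$, this form therefore dominates half of a projection of rank $d-1$. Applying (4.8) first to $u_2$, conditionally on $u_1$, and then to $u_1$, we bound the contribution of this event by the right side of (4.7). The event $\delta(u_1)^2>1/2$ contributes at most $e^{-c_1m}\lesssim m^{-2\lambda}$. This proves (4.7).

For $2\le k<d$,
$$\iint(1+m\vartheta^2)^{-\lambda}du\,du'\lesssim\int_0^\infty\frac{\vartheta^{k-2}\,d\vartheta}{(1+m\vartheta^2)^{(d-1)/2}}\lesssim m^{-\frac{k-1}2}.$$
The resulting bound is trivial for $k=1$. Since $-\lambda-\frac{k-1}2=\frac{d-k}2-2\lambda$, we obtain (4.6). ∎

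*Proof of Theorem 2.* The upper bound for the class is Theorem 1.

Let $m\in E_*$ with $m\ge L_0$. Apply Proposition 1 with $L=m$ and $f=Y_m$. By Lemma 5, the function $h=\kappa_mY_m$ satisfies $\int_{\Gamma_{\tau_0}}|h|^4\lesssim m^{(d-k)/2}$. Cauchy–Schwarz and Lemma 4 give
$$\int_{\Gamma_{\tau_0}}|h|^2B\lesssim m^{\frac{d-k}4}(nm^d)^{\frac12}.$$
Hence every $g\in\Sigma_n^\sigma$ satisfies
$$|\langle g,Y_m\rangle|\lesssim\Big(\frac n{m^{(d+k)/2}}\Big)^{1/4}\mathcal N_m(g).\tag{4.9}$$

Suppose that a target $f$ satisfies
$$\langle f,Y_m\rangle=(m+1)^{-r},\qquad\mathcal N_m(f)\le C_1m^{-r}.\tag{4.10}$$
If $\|f-g\|\le\frac12(m+1)^{-r}$, then $\langle g,Y_m\rangle\ge\frac12(m+1)^{-r}$ and $\mathcal N_m(g)\le(C_1+1)m^{-r}$. Inequality (4.9) then forces $n\gtrsim m^{(d+k)/2}$. Thus, for a constant $c>0$ that also depends on $C_1$,
$$\mathcal E_n(f)\ge\tfrac12(m+1)^{-r}\qquad\text{whenever }n\le c\,m^{(d+k)/2}.\tag{4.11}$$
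The function $(m+1)^{-r}Y_m$ belongs to $\mathcal I_k^r$ and satisfies (4.10) with $C_1=2$. Choosing $m\simeq n^{2/(d+k)}$ with a large constant proves the lower bound for the class.

For the last assertion, choose $m_j\in E_*\cap\{2^j,2^j+1\}$ for each $j$ with $2^j\ge L_0$, and set
$$f=\sum_j(m_j+1)^{-r}Y_{m_j}.$$
Then $\|\Pi_{\ge L}f\|\lesssim L^{-r}$, and (4.10) holds at every $m_j$ with one constant $C_1$. So (4.11) gives $\mathcal E_n(f)\gtrsim n^{-2r/(d+k)}$ for all $n$. Finally, $\|\Pi_{\le L}f\|_{\mathcal H^{r+1}}\lesssim L$, so (4.1) with exponent $r+1$ gives the matching upper bound. ∎

### 4.4 Proof of the zonal theorem

Fix $u\in\mathbb S^d$, and let $Z$ be the orthogonal projection onto the functions of $u\cdot\eta$. It commutes with each $\Pi_m$. The trace identity (4.5) yields a Bernstein-type inequality that depends only on the number of neurons.

**Proposition 2.** For $L\ge L_0$ and every $g\in\Sigma_n^\sigma$,
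$$\|Z\Pi_{\ge L}g\|\lesssim\Big(\frac n{L^{(d+1)/2}}\Big)^{1/2}\mathcal N_L(g).$$

*Proof.* Let $f=Z\Pi_{[L,2L)}g=\sum_mf_mP_m(u\cdot\circ)$. Its spectrum lies in $E_*\cap[L,2L)$. The function in Proposition 1 is $h(z)=\tilde h(u\cdot z)$, where $\tilde h=\sum_m\kappa_mf_mP_m$ is a real polynomial of one variable.

On the boundary of $\mathbb D_{\tau_1}$, the function $|\tilde h|^2$ is a nonnegative even trigonometric polynomial:
$$|\tilde h(\cos(\vartheta+i\tau_1))|^2=A_0+\sum_{l\ge1}A_l\cos l\vartheta,\qquad|A_l|\le2A_0.$$
To estimate $A_0$, insert (2.1) and group the terms by $j$. For fixed $j$, the frequencies $m-2j$ are distinct. Minkowski's inequality, Parseval's identity and (2.2) give
$$A_0^{1/2}\lesssim\sum_{j\ge0}(j+1)^{2\lambda}e^{-2j\tau_1}\Big(\sum_m\kappa_m^2f_m^2e^{2m\tau_1}\Big)^{1/2}\lesssim L^{\lambda/2}\|f\|.$$

With $T_l$ the Chebyshev polynomials, put
$$Q=A_0+\sum_{l\ge1}\frac{A_l}{\cosh l\tau_1}\,T_l.$$
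Then $\operatorname{Re}Q=|\tilde h|^2$ on the boundary of $\mathbb D_{\tau_1}$. Since $|\tilde h|^2$ is subharmonic, $|\tilde h|^2\le\operatorname{Re}Q$ throughout $\mathbb D_{\tau_1}$. On $[-1,1]$ we have $|T_l|\le1$, and hence $|Q|\lesssim A_0$.

The monotonicity of the norms in $\tau$, followed by (4.5) for the polynomial $Q(u\cdot z)$, now gives
$$\int_{\Gamma_{\tau_0}}|h|^2B=\sum_i\|h\varphi_i\|_{\tau_0}^2\le\int_{\Gamma_{\tau_1}}|h|^2B\le\sum_{j=1}^{n'}Q(u\cdot\theta_j)\lesssim nL^\lambda\|f\|^2.$$
We have $\langle g,f\rangle=\|f\|^2$ and $d-\lambda=(d+1)/2$. Proposition 1 therefore yields
$$\|Z\Pi_{[L,2L)}g\|^2\lesssim nL^{-(d+1)/2}\mathcal N_L(g)^2.$$
Apply this at $L,2L,4L,\dots$ and sum, using that $\mathcal N_L(g)$ is nonincreasing in $L$. ∎

*Proof of Theorem 3.* Let $u$ be the axis of $f$, so that $Zf=f$. Put $x_j=4^{j\beta}\|\Pi_{\ge4^j}f\|$ for $j\ge0$.

For $a>0$, put $n_j(a)=\lceil a\,4^{j(d+1)/2}\rceil$ and $y_j(a)=4^{j\beta}\mathcal E_{n_j(a)}(f)$. Both approximation errors are monotone. Hence, for any fixed $a$, statements 1 and 2 amount to
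$$(x_j)\in\ell^p\iff(y_j(a))\in\ell^p,$$
for $p=\infty$ and $p=2$ respectively. Whether the right side holds does not depend on $a$.

*Direct estimate.* Apply (4.1) with $k=1$, $L=4^j$ and $r=\beta+1$. Splitting $\Pi_{\le L}f$ into blocks gives
$$y_j(C_0)\lesssim4^{-j}\|f\|+\sum_{i=0}^j4^{-(j-i)}x_i.$$
Thus $(x_j)\in\ell^p$ implies $(y_j(C_0))\in\ell^p$.

*Inverse estimate.* Let $0<\delta<1$. By Proposition 2, there is $a_\delta>0$ such that, for large $j$, $L=4^j$ and $n=n_j(a_\delta)$, every $g\in\Sigma_n^\sigma$ satisfies $\|Z\Pi_{\ge L}g\|\le\delta\,\mathcal N_L(g)$. Therefore
$$\|\Pi_{\ge L}f\|\le\|f-g\|+\delta\,\mathcal N_L(g)\le3\|f-g\|+\delta\,\mathcal N_L(f).$$
Taking the infimum over $g$, we obtain, for large $j$,
$$x_j\le3y_j(a_\delta)+\delta\,4^\beta x_{j-1}+4^{j\beta}e^{-c_04^j}\|f\|.\tag{4.12}$$
Choose $\delta=4^{-\beta}/2$. The last term is summable, so iterating (4.12) shows that $(y_j(a_\delta))\in\ell^p$ implies $(x_j)\in\ell^p$. This proves statements 1 and 2.

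Under the hypothesis of statement 3 we have $x_j\simeq1$. Choose $\delta$ so small that $\delta\,4^\beta x_{j-1}\le x_j/2$ for all $j\ge1$. Then (4.12) gives $y_j(a_\delta)\gtrsim1$ for large $j$. By monotonicity, $\mathcal E_n(f)\gtrsim n^{-2\beta/(d+1)}$ for all $n$. The upper bound is statement 1. ∎

## 5 Concluding remarks

For activations satisfying Assumption 1, adapting unit directions to a compatible $k$-index target replaces $d$ in the rate of [11] by $(d+k)/2$, and no larger worst-case gain is possible. The upper bound is attained by a linear method once the subspace is known. The lower bound allows arbitrary directions and coefficients.

Theorem 3 has no direct analogue with exponent $(d+k)/2$ for $k\ge2$, because zonal functions are also $k$-index functions and converge faster. Describing the approximation spaces of $\Sigma_n^\sigma$ for general targets remains open.

Our lower bounds use Hilbert norms and a finite $\rho$, so they do not cover entire activations. It would also be interesting to know whether the effective dimension is $(d+k)/2$ for targets invariant under any closed subgroup of $O(d+1)$ whose orbit space has dimension $k\ge1$.
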